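# HOW FAST THE CONSTRAINT PERTURBATION MAY VANISH IN COLUMN GENERATION WITHOUT A SLATER CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Column generation is applied to a compact semi-infinite program with $m$ constraints, from a feasible start and with no constraint qualification. At iteration $k$ the master may violate each constraint by $\varepsilon_k$, where $\varepsilon_k\downarrow0$. We determine exactly which schedules make the master values converge to the optimum for every such program and every choice of optimal dual variables. The condition is $\varepsilon_{k+T_k}/\varepsilon_k\to1$, where $T_k$ is 1 for $m=1$, of order $\log(1/\varepsilon_k)$ for $m=2$, and of order $\varepsilon_k^{-(m-2)/2}$ for $m\ge3$. Thus, for $m\ge3$, the schedule $k^{-\alpha}$ is safe precisely when $\alpha<2/(m-2)$. The examples for $m\ge3$ rely on ties among optimal dual variables. Above the critical exponent, however, there are programs on which even random tie-breaking fails almost surely.

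Keywords: Column generation, Lagrange multipliers, Semi-infinite programming, Perturbation, Lower bounds.

## INTRODUCTION

Our subject is column generation for semi-infinite linear programs that may have no Lagrange multiplier. Greenberg (6), extending Nemhauser and Widhelm (10), proved convergence under an Extended Slater Condition that admits equality constraints. For programs that are merely feasible he relaxed every constraint by $\varepsilon$. His Perturbation Theorem recovers the optimal value from the solutions of the relaxed programs as $\varepsilon\to0$. This involves two successive limits, since each relaxed program may take infinitely many columns to solve.

We ask how far the two limits can be merged by lowering $\varepsilon$ while the columns are being generated. Our main result is a necessary and sufficient condition on the schedule of tolerances. Necessity comes from explicit programs on which the method stalls again and again. Sufficiency comes from a matching bound on the number of large reduced costs, which needs no bound on the multipliers.

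Earlier results do not settle this question. Magnanti, Shapiro and Wagner (9) showed that limit points of the dual variables are optimal, but in our examples no optimal multiplier exists. Perturbed masters are also used to stabilize column generation (4), and termination of stabilized methods is known when the columns are finite in number; see (13). Vanishing regularization and unattained duals have been analyzed for gradient and augmented Lagrangian methods under strong convexity (5, 8). The iteration lower bounds in (7) and (11, Section 3.3) draw their strength from a growing dimension, whereas here $m$ is fixed. We know of no earlier characterization of the admissible schedules.

We also examine the stability of the lower bound, and find that the critical exponent is unchanged when ties among the dual solutions are broken at random.

## PROGRAM DESCRIPTION

We use the setting of (6). The data are a nonempty compact set $S\subset\mathbb R^n$, continuous maps $f:S\to\mathbb R$ and $g:S\to\mathbb R^m$, and relations $\rho_i\in\{\le,=,\ge\}$. A mixed strategy $w$ is a finitely supported probability distribution on $S$, with expectation $E_w$. The program is

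$$\text{Maximize } E_w(f):\quad E_w(g)\ \rho\ 0 .$$

We assume that it is feasible and call its value $v$. The perturbed program allows each constraint to be violated by at most $\varepsilon$, and has value $v(\varepsilon)$. Since the convex hull of $(f,g)(S)$ is compact, these values are attained and $v(\varepsilon)\downarrow v$ as $\varepsilon\downarrow0$.

Let $Y$ consist of the $y\in\mathbb R^m$ with $y_i\ge0$ when $\rho_i$ is "$\le$" and $y_i\le0$ when $\rho_i$ is "$\ge$". Put

$$L^*(y)=\max\{f(x)-y\cdot g(x):x\in S\}.$$

Weak duality gives $L^*\ge v$ on $Y$. We write $|y|$ for the Euclidean norm and $\|y\|$ for $\sum_i|y_i|$.

The procedure starts from a finite set $X_1\subset S$ that carries a feasible mixed strategy. At iteration $k$ it solves the master, which is the perturbed program with tolerance $\varepsilon_k>0$ restricted to $X_k$. Define $L_k$ like $L^*$, with $X_k$ in place of $S$. By linear programming duality the master has value

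$$z_k=\min_{y\in Y}\ \{L_k(y)+\varepsilon_k\|y\|\}.\tag{E1}$$

The procedure takes any minimizer $y^k$ and any $x^k$ attaining $L^*(y^k)$, and sets $X_{k+1}=X_k\cup\{x^k\}$. No column is dropped, and an iteration counts even if $x^k$ is already present. A run is *basic* if every $y^k$ is an extreme point of the set of minimizers.

A *schedule* is a nonincreasing positive sequence $\varepsilon_k\to0$. Define

$$N(r)=\begin{cases}1,&m=1,\\ \log_2(2+r),&m=2,\\ (1+r)^{(m-2)/2},&m\ge3,\end{cases}\qquad T_k=\lceil N(1/\varepsilon_k)\rceil .$$

The function $N$ is nondecreasing, and $N(2r)/N(r)$ is bounded. The property of a schedule that decides convergence is the

**SLOW DECREASE CONDITION:**

$$\varepsilon_{k+T_k}/\varepsilon_k\to1 .$$

For example, $\varepsilon_k=\exp(-k^\alpha)$ satisfies it exactly when $\alpha<1$ if $m=1$, and exactly when $\alpha<1/2$ if $m=2$. For $m\ge3$, the schedule $\varepsilon_k=k^{-\alpha}$ satisfies it exactly when $\alpha<2/(m-2)$. For $m\ge3$ the condition is a discrete form of Beurling's slow variation (1) for the sequence $T_k$.

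## MAIN RESULTS

We first count the iterations with a large reduced cost, then deduce convergence, and then construct the examples.

Subtract a constant from $f$ so that $v=0$, and let $M\ge1$ bound $|f|$ and $|g|$. Averaging over the initial feasible strategy gives $L_k\ge-M$ on $Y$. Also $z_k\le v(\varepsilon_k)\le M$. Hence

$$|L_k(y^k)|\le M,\qquad \|y^k\|\le 2M/\varepsilon_k .\tag{E2}$$

The reduced cost $\gamma_k=L^*(y^k)-L_k(y^k)$ satisfies

$$-\gamma_k\le z_k\le v(\varepsilon_k),\qquad 0\le L^*(y^k)\le v(\varepsilon_k)+\gamma_k .\tag{E3}$$

Fix $0<\eta\le1$, and call iteration $k$ *heavy* if $\gamma_k\ge\eta$. The letter $C$ denotes constants that depend only on $m$, $M$ and $\eta$.

Write $f_k=f(x^k)$ and $a_k=-g(x^k)$. For $i<k$ we have $x^i\in X_k$, and $x^i$ maximizes the Lagrangian at $y^i$. Therefore

$$f_k-f_i+y^k\cdot(a_k-a_i)\ge\gamma_k,\qquad f_i-f_k+y^i\cdot(a_i-a_k)\ge0 .$$

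Adding these shows that the multipliers of heavy iterations are at least $\eta/(2M)$ apart. So at most $C$ of them have $|y^k|\le1$.

Now fix $r\ge1$ and consider the heavy iterations with $r\le|y^k|<2r$. Put $u_k=y^k/|y^k|$. Divide these iterations into at most $C$ *groups*, within each of which $f_k$ varies by at most $\eta/8$. For $i<k$ in one group,

$$y^k\cdot(a_k-a_i)\ge\gamma_k-\eta/8,\qquad y^i\cdot(a_i-a_k)\ge-\eta/8 .\tag{E4}$$

For all $i$ and $k$, in either order, (E2) gives

$$y^k\cdot a_i\le\gamma_k+2M,\qquad y^k\cdot a_k\ge\gamma_k-2M .\tag{E5}$$

*One constraint.* Dividing the inequalities (E4) by $|y^k|$ and $|y^i|$ and adding yields $(u_k-u_i)(a_k-a_i)>0$. Since $u_k=\pm1$, a group has at most two members.

*A packing estimate for $m\ge2$.* Let $A=2+2M/\eta$ and $\kappa=1/(8A)$. By (E4), at most one member of a group has $|a_k|<\eta/(8r)$. Divide the others into *classes* by

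$$\gamma\le\gamma_k<2\gamma,\qquad s\le|a_k|<(1+\kappa)s .$$

Here $\gamma$ and $s$ run through geometric progressions with first terms $\eta$ and $\eta/(8r)$ and ratios $2$ and $1+\kappa$. Since $s\le M$ and $\gamma\le2M+2rM$, each takes at most $C\log(2+r)$ values.

Fix a class, and put $b_k=a_k/|a_k|$ and $\sigma=\gamma/(rs)$. By (E5), its members satisfy $y^k\cdot a_i\le A\gamma$ and $|y^k\cdot a_k|\le A\gamma$. Thus

$$u_k\cdot b_i\le A\sigma,\qquad |u_k\cdot b_k|\le A\sigma .\tag{E6}$$

For $i<k$, (E4) gives

$$|a_i|\,y^k\cdot(b_k-b_i)=y^k\cdot(a_k-a_i)+\Big(\frac{|a_i|}{|a_k|}-1\Big)y^k\cdot a_k\ge\frac{3\gamma}4,$$

and in the same way $|a_k|\,y^i\cdot(b_i-b_k)\ge-\gamma/4$. Consequently

$$(u_k-u_i)\cdot(b_k-b_i)\ge\frac{3\sigma}{8(1+\kappa)}-\frac\sigma4\ge\frac\sigma{12}.$$

So the pairs $(u_k,b_k)\in\mathbb R^{2m}$ are at least $\sqrt{\sigma/6}$ apart. If $\sigma\ge1$, the class has at most $C$ members.

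For $\sigma<1$ we adapt the device of adding a normal vector to a boundary point, familiar from polyhedral approximation (2, 3). The near orthogonality in (E6) lets us scale the two summands independently, which lowers the exponent. Let $\lambda$ and $\mu$ range over $\{1,1+\sqrt\sigma,1+2\sqrt\sigma,\dots\}\cap[1,2]$. Each member of the class then supplies at least $1/\sigma$ points $(\lambda u_k,\mu b_k)$. All these points are at least $\sqrt{\sigma/6}$ apart, because unit vectors satisfy

$$|\lambda u-\lambda'u'|^2=(\lambda-\lambda')^2+\lambda\lambda'|u-u'|^2 .$$

Let $(p,q)$ be the difference of two of the points. Expanding $p\cdot q$ into four terms and using (E6) gives $p\cdot q\ge-16A\sigma$, so

$$|p|^2+|q|^2\le|p+q|^2+32A\sigma .$$

Points whose sums $\lambda u_k+\mu b_k$ lie in one cube of side $\sqrt\sigma$ are therefore within $C\sqrt\sigma$ of each other, and there are at most $C$ of them. All the sums lie in $[-4,4]^m$, which is covered by $C\sigma^{-m/2}$ such cubes. Hence the class has at most $C\sigma^{1-m/2}$ members. For every $\sigma$, then, its size is at most

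$$C\big(1+(rs/\gamma)^{(m-2)/2}\big).\tag{E7}$$

*Three or more constraints.* Summing (E7) over both geometric progressions gives at most $C\log^2(2+r)+Cr^{(m-2)/2}\le CN(r)$ iterations.

*Two constraints.* The iterations with $\gamma_k<42M$ involve at most $C$ values of $\gamma$, so (E7) bounds their number by $C\log(2+r)$. For the rest we use a product argument like Radzik's analysis of Newton's method (12).

Divide them into eight families so that, after a signed permutation of the coordinates, the members of a family have

$$y^k=r_k(t_k,1),\qquad |t_k|\le1,\qquad r/2\le r_k<2r,$$

and the first coordinate $\pi_k$ of $a_k$ is nonnegative. Put $h_k=a_k\cdot(t_k,1)$ and $\Delta=4M/r$. By (E5), $h_k\ge5\Delta$.

For $i<k$ we have $y^k\cdot a_i\le2M$ by (E2), and $y^i\cdot a_k\le y^i\cdot a_i+2M$ by the choice of $x^i$. These inequalities give

$$\pi_i(t_i-t_k)\ge h_i-\Delta>0,\qquad \pi_k(t_i-t_k)\le h_i+\Delta-h_k .$$

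It follows that

$$\frac{\pi_k}{\pi_i}+\frac{h_k}{h_i}\le\frac{h_i+\Delta}{h_i-\Delta}\le\frac32,\qquad\text{so}\qquad \pi_kh_k\le\frac9{16}\,\pi_ih_i .$$

Every product $\pi_ih_i$ is at most $2M^2$. Every member but the last has $\pi_i\ge2\Delta$, and so $\pi_ih_i\ge10\Delta^2$. A family therefore has at most $C\log(2+r)$ members.

Since the two norms are equivalent, this establishes the

**COUNTING LEMMA:**

*For any positive tolerances and any run, at most $C$ heavy iterations have $\|y^k\|\le1$. For each $r>0$, at most $CN(r)$ heavy iterations have $r\le\|y^k\|\le2r$.*

Next suppose that the tolerances form a schedule satisfying the Slow Decrease Condition. For $j\le K$ define

$$I(j,K)=\int_{1/\varepsilon_j}^{1/\varepsilon_K}N(r)\,\frac{dr}r .$$

The condition implies

$$I(k,k+T_k)\le N(1/\varepsilon_{k+T_k})\log(\varepsilon_k/\varepsilon_{k+T_k})=o(T_k).$$

Covering $[j,K]$ by consecutive windows $[k,k+T_k]$, we obtain numbers $\theta_j\to0$ such that $I(j,K)\le\theta_j(K-j+T_K)$ for all $K\ge j$.

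Call the pair $(j,K)$ *separated* if $\varepsilon_j/\varepsilon_K\ge1+\eta/(2M)$. For such a pair, the upper end of the integral shows that $T_K\le CI(j,K)$. Hence $I(j,K)\le2\theta_j(K-j)$ once $j$ is large.

We apply the Counting Lemma to two ranges of $\|y^k\|$ for a separated pair. The range $[1/\varepsilon_j,\,2M/\varepsilon_K]$, split into dyadic intervals, contains at most $C(I(j,K)+T_K)\le CI(j,K)$ heavy iterations. The range $[\eta\varepsilon_K/\varepsilon_j^2,\,1/\varepsilon_j]$ contains at most $CN(1/\varepsilon_j)\log(\varepsilon_j/\varepsilon_K)\le CI(j,K)$. Thus, for separated pairs with $j$ large,

$$\#\{k\text{ heavy}:\ \eta\varepsilon_K/\varepsilon_j^2\le\|y^k\|\le2M/\varepsilon_K\}\le C\theta_j(K-j).\tag{E8}$$

Fix a large $j$ and let $K\to\infty$. Only finitely many heavy iterations have $\|y^k\|\le1/\varepsilon_j$. By (E2) and (E8), the heavy iterations have upper density at most $C\theta_j$. As $j$ is arbitrary, their density is zero. In particular, (E3) shows that $z_k\ge-\eta$ infinitely often.

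To obtain convergence of the whole sequence, we insert $y^k$ into (E1) at an earlier iteration $j$. Since $L_j\le L_k$,

$$z_j\le z_k+(\varepsilon_j-\varepsilon_k)\|y^k\|\qquad(j\le k).\tag{E9}$$

Suppose that $z_K\le-3\eta$ for arbitrarily large $K$. Let $j_0$ be the last index before $K$ with $z_{j_0}\ge-\eta$. It tends to infinity with $K$. Let $j$ be the last maximizer of

$$z_i+\eta\,\varepsilon_K/\varepsilon_i\qquad(j_0\le i\le K).$$

Then $z_j\ge z_{j_0}-\eta\ge-2\eta$. So $j<K$, and by (E9) and (E2) the pair $(j,K)$ is separated.

Each $k$ with $j<k\le K$ has $z_k<-\eta$ and is therefore heavy. By (E9) and the choice of $j$,

$$(\varepsilon_j-\varepsilon_k)\|y^k\|\ge z_j-z_k>\eta\,\varepsilon_K\frac{\varepsilon_j-\varepsilon_k}{\varepsilon_j\varepsilon_k}.$$

This forces $\varepsilon_k<\varepsilon_j$ and $\|y^k\|>\eta\varepsilon_K/\varepsilon_j^2$. All $K-j$ of these iterations are therefore counted in (E8), which is impossible once $C\theta_j<1$. As $\eta$ was arbitrary, (E3) now gives the

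**DIAGONAL CONVERGENCE THEOREM:**

*If the schedule satisfies the Slow Decrease Condition, then for every program, feasible start and run:*

*(i) $z_k\to v$;*

*(ii) for each $\eta>0$, the iterations with $L^*(y^k)\ge v+\eta$ have density zero.*

We turn to the examples. All $m$ constraints will be equalities. We specify a program by listing its columns as affine functions $f-y\cdot g$ of $y$, and take $S$ to be the set of the corresponding vectors $(f,g)$. Write $R=R(y)=\sum_iy_i$.

Call a positive sequence $\delta_1,\delta_2,\dots$ *sparse* if the numbers $R_j=(1+2^{-j})/\delta_j$ satisfy $R_1\ge R_*$ and $R_{j+1}\ge R_j^2$. Here $R_*\ge18m^2$ is a sufficiently large constant depending only on $m$. Put $R_0=0$.

Given a sparse sequence, the columns are the constants $-1$ and $0$, the *floors*

$$F_j(y)=2^{-j}-\delta_jR\qquad(j\ge1),$$

and the following *side columns*.

- For $m=1$ there are none.
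- For $m=2$ they are $H_t(y)=-1+2t(y_1-y_2)-t^2R$ for $0<|t|\le1$. The initial ones are $H_1$ and $H_{-1}$.
- For $m\ge3$, let $e_1,\dots,e_{m-1}$ be an orthonormal basis of $V=\{y:R(y)=0\}$. Let $U$ be a closed set of unit vectors of $V$ containing every $\pm e_i$. The side columns are $H_\nu(y)=-1+\nu\cdot y-R/(2m^2)$ for $\nu\in U$. The initial ones are the $H_{\pm e_i}$.

The set $S$ is compact. The start $X_1$ consists of the feasible column $-1$, the floor $F_1$, and the initial side columns.

At the *diagonal* points $(R/m)(1,\dots,1)$ with $R\ge0$, every side column is at most $-1$. Also $F_j\le-1$ when $R\ge R_j$. Sparseness gives $\delta_{i+1}R_i<2^{-i-2}$, and hence

$$F_{i+1}(y)>2^{-i-2}\ge F_l(y)\qquad\text{if }0\le R\le R_i\text{ and }l\ge i+2 .\tag{E10}$$

It follows that $L^*>0$ everywhere and that $L^*\to0$ along the diagonal. Since the column $0$ is feasible, $v=0$ and no multiplier exists. The column $0$ is never generated. Without a perturbation, every master would therefore have value $-1$.

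Say that the run is in *phase $j$* when the floors in $X_k$ are $F_1,\dots,F_j$. In that phase let $\psi(R)=\max\{-1,F_1,\dots,F_j\}$. A point $y$ with a negative coordinate is strictly worse in (E1) than the diagonal point with sum $\max\{R(y),0\}$. So the minimizers in (E1) are exactly the $y\ge0$ such that

- $R(y)$ minimizes $\psi(R)+\varepsilon_kR$ over $R\ge0$, and
- every side column in $X_k$ is at most $\psi(R(y))$ at $y$.

The minimizing $R$ is unique unless $\varepsilon_k$ equals some $\delta_i$. In that event we choose the largest one.

If $\varepsilon_k>\delta_j$, then $R\le R_{j-1}$, and by (E10) no new floor is generated. If $\varepsilon_k\le\delta_j$, then $R=R_j$ and $\psi(R)=-1$, and we call the iteration a *stall step*. A stall step generates either $F_{j+1}$ or a side column. It must generate a side column if one of them is at least $1$ at $y^k$.

Thus the floors appear in order. Evaluating at the diagonal point with sum $R_j$ shows that

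$$\min_y\{L_k(y)+\varepsilon\|y\|\}\le-1+\varepsilon R_j\qquad\text{as long as }F_{j+1}\notin X_k .\tag{E11}$$

We now show that generating $F_{j+1}$ can take at least $cN(R_j)$ stall steps of phase $j$, where $0<c\le1$ depends only on $m$. For $m=1$ this is immediate.

*Two constraints.* For $y\ge0$ with $R>0$, put $\tau=(y_1-y_2)/R$. Then $H_t(y)=-1+R\tau^2-R(t-\tau)^2$. A side column generated at $y$ has positive value there, so it is $H_\tau$ with $|\tau|>R^{-1/2}$. In phase $j$, every side column $H_t$ that did not come from a stall step of that phase therefore has $|t|\ge R_j^{-1/4}$.

In a stall step the minimizers are given by $-t^-/2\le\tau\le t^+/2$, where $t^+$ and $-t^-$ are the positive and negative parameters in $X_k$ nearest to zero. A basic run takes an endpoint of this interval. By induction, its $i$th stall step has $|\tau|\ge2^{-i}R_j^{-1/4}$. The largest side column is then at least $-1+4^{-i}R_j^{1/2}$, which is at least $1$ for $i\le\frac14\log_2R_j-\frac12$. This proves the claim for every choice of endpoints.

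*Three or more constraints.* Define

$$P_k=\{\xi\in V:\ \nu\cdot\xi\le1\text{ for all }H_\nu\in X_k\}.$$

This polytope contains the unit ball of $V$ and lies in the cube $|e_i\cdot\xi|\le1$. If the chosen $R$ is positive, it is a breakpoint of $\psi$, so $R\ge1/(4\delta_1)\ge3m^2$. The minimizers with this sum are

$$y=(R/m)(1,\dots,1)+s\xi,\qquad \xi\in P_k,\qquad s=1+\psi(R)+R/(2m^2).$$

The requirement $y\ge0$ holds automatically, because $s\le R/m^2$ and $|\xi|\le m$. In a stall step, $s=R_j/(2m^2)$ and $H_\nu(y)=-1+s(\nu\cdot\xi-1)$. The step therefore generates a side column whenever

$$\max_{\nu\in U}\nu\cdot\xi\ge1+D_j,\qquad\text{where } D_j=4m^2/R_j .\tag{E12}$$

Take $U=\{\pm e_i\}\cup U^+$, where $U^+$ is the set of unit vectors of $V$ with all $e_i\cdot\nu\ge0$. The point $\xi^0=-\sum_ie_i$ is a vertex of every $P_k$. Choosing it generates no new side column, and in a stall step it generates $F_{j+1}$.

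The unit sphere of $V$ has dimension $d=m-2$. A cap $\{\nu:\nu\cdot\nu'>1/(1+D_j)\}$ on it has measure $O(R_j^{-d/2})$. So there is a constant $c_1>0$, depending only on $m$, such that fewer than $c_1R_j^{d/2}$ of these caps cannot cover $U^+$. While $X_k$ has fewer side columns than this, some $\nu\in U^+$ satisfies $(1+D_j)\nu\in P_k$. A vertex of $P_k$ maximizing $\nu\cdot\xi$ then satisfies (E12).

Choose such a vertex at each stall step with fewer than $c_1R_j^{d/2}$ side columns, and choose $\xi^0$ at all other iterations with $R>0$. The number of side columns at the start of phase $j$ is at most

$$2m+c_1R_{j-1}^{d/2}\le\tfrac12c_1R_j^{d/2},$$

since $R_*$ is large. Each step adds at most one. So the phase cannot end in fewer than $\frac12c_1R_j^{d/2}$ stall steps, which proves the claim.

Combining the claim with (E11) and linear programming duality yields the

**STALLING THEOREM:**

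*For each $m$ there is $c\in(0,1]$ with the following property. For every sparse sequence there are a program with $m$ equality constraints and value $0$, a feasible start, and a rule for choosing basic multipliers, such that the following holds for arbitrary positive tolerances, even adaptively chosen ones. If fewer than $cN(R_j)$ iterations before $k$ had tolerance at most $\delta_j$, then every mixed strategy on $X_k$ that violates each constraint by at most $\varepsilon$ has value at most $-1+\varepsilon R_j$.*

*For $m\le2$ the conclusion holds for every basic run in which no tolerance equals one of the $\delta_i$.*

In particular, on this one program and under this rule, reaching violation $\delta_j/4$ and value $-1/2$ takes at least $cN(1/\delta_j)$ iterations for every $j$. For $m\ge3$ this order is exact. Indeed, by (E2), (E3) and the Counting Lemma, a constant tolerance $\varepsilon\le1$ reaches value $v-\eta$ within $C\varepsilon^{-(m-2)/2}$ iterations on any program.

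Also, for $m\ge3$ and any schedule, the constructed run passes through every phase and has $L^*(y^k)\ge1$ in each. So the exceptional iterations in part (ii) of the Diagonal Convergence Theorem cannot be eliminated.

Finally, suppose that a schedule violates the Slow Decrease Condition. Put $T'_k=\lceil cN(1/\varepsilon_k)\rceil$. Starting at $k$, any $\lceil1/c\rceil$ consecutive windows of these shorter lengths cover $[k,k+T_k]$. Hence $\varepsilon_{k+T'_k}/\varepsilon_k$ does not tend to $1$ either. There is thus $\lambda\in(0,1)$ such that $\varepsilon_{k+T'_k}\le\lambda^2\varepsilon_k$ for infinitely many $k$.

Select such indices $k_j$, increasing fast enough that we can choose a sparse sequence with

$$\lambda\varepsilon_{k_j}<\delta_j<\varepsilon_{k_j}$$

and with no $\delta_j$ equal to a tolerance. Let $K=k_j+T'_{k_j}$. At most $T'_{k_j}-1<cN(R_j)$ iterations before $K$ have tolerance at most $\delta_j$. The Stalling Theorem gives

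$$z_K\le-1+\varepsilon_KR_j\le-1+\lambda(1+2^{-j}).$$

Therefore $\liminf z_k\le\lambda-1<0=v$. This completes the proof of the

**SCHEDULE THEOREM:**

*Fix $m\ge1$ and a schedule. The values $z_k$ converge to $v$ for every program with $m$ constraints, every feasible start and every run if and only if the Slow Decrease Condition holds. When it fails, there is a program with equality constraints on which a basic run has $\liminf z_k<v$. For $m\le2$ the program and start can be chosen so that every basic run does.*

## STABILITY

For $m\ge3$ the example selected unfavorable vertices among the optimal dual solutions. We now show that the critical exponent survives when the selection is left to chance. Under *random tie-breaking*, $y^k$ maximizes $\omega_k\cdot y$ over the minimizers in (E1), where the $\omega_k$ are independent and uniform on the unit sphere of $\mathbb R^m$.

Let $d=m-2\ge1$ and $\varepsilon_k=k^{-\alpha}$ with $\alpha>2/d$. Use the program above, with a sparse sequence that avoids the tolerances, but now let $U$ be the whole unit sphere of $V$.

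The normalized projections $q_k$ of the $\omega_k$ onto $V$ are independent and uniform on $U$. Let $\xi_k$ maximize $q_k\cdot\xi$ over $P_k$. Almost surely it is a unique vertex, and it determines $y^k$ whenever $R>0$. Put

$$\nu_k=\xi_k/|\xi_k|,\qquad \varphi_k=\arccos(1/|\xi_k|).$$

If iteration $k$ generates a side column, that column is $H_{\nu_k}$. Since $P_k$ contains the unit ball, $q_k\cdot\xi_k\ge1$, and so $\angle(q_k,\nu_k)\le\varphi_k$. Every $H_\nu\in X_k$ has $\angle(\nu,\nu_k)\ge\varphi_k$. Equality holds for at least two of them, because $\xi_k$ is a vertex and $\dim V\ge2$.

Suppose that $\varphi_k<\pi/4$. The two directions just found are at most $2\varphi_k<\pi/2$ apart, so they are not both initial. The later one is $\nu_i$ for some $i<k$, generated when the other was already present. Consequently

$$\varphi_i\le2\varphi_k,\qquad \angle(q_i,q_k)\le\varphi_i+\varphi_k+\varphi_k\le4\varphi_k .$$

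Fix an integer $p\ge1$ and a number $\varphi>0$ with $2^p\varphi<\pi/2$. If $\varphi_k\le\varphi$, we can repeat this step $p$ times. We obtain $p$ distinct earlier indices $i$ whose directions $q_i$ all lie within $2^{p+2}\varphi$ of $q_k$. The latter event involves only the independent vectors $q_i$, so a union bound gives

$$\Pr\{\varphi_k\le\varphi\text{ for some }k\le K\}=O\big(K^{p+1}\varphi^{dp}\big),\tag{E13}$$

with a constant depending only on $m$ and $p$.

By (E12), iteration $k$ can generate $F_{j+1}$ as a new column only if $|\xi_k|<1+D_j$. This forces $\varphi_k=O(R_j^{-1/2})$. Let $K_j=\lceil(4/\delta_j)^{1/\alpha}\rceil=O(R_j^{1/\alpha})$. For large $j$, (E13) yields

$$\Pr\{F_{j+1}\in X_{K_j}\}=O\big(R_j^{(p+1)/\alpha-dp/2}\big).$$

Because $\alpha>2/d$, we may fix $p$ so that the exponent is negative. These probabilities are then summable in $j$. By the Borel–Cantelli lemma and (E11), almost surely

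$$z_{K_j}\le-1+\delta_jR_j/4<-1/2$$

for all large $j$. Together with the Schedule Theorem this proves the

**RANDOM TIE-BREAKING THEOREM:**

*Let $m\ge3$ and $\varepsilon_k=k^{-\alpha}$, and use random tie-breaking. If $0<\alpha<2/(m-2)$, then $z_k\to v$ for every program and feasible start. If $\alpha>2/(m-2)$, there are a program with $m$ equality constraints and a feasible start for which $\liminf z_k\le v-1/2$ almost surely.*

Three questions are not settled here. The first is the borderline exponent under random tie-breaking. The second is whether a fixed deterministic tie-breaking rule, such as the lexicographic one, permits faster schedules when $m\ge3$. The third is which schedules suffice if one asks only that a subsequence of the $z_k$ converge to $v$.
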